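\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\outc}{\mathrm{out}}
\newcommand{\inc}{\mathrm{in}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Maximum Throughput of Expert Systems with Turnover\\ and Two-Sided Type Uncertainty Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that assigns tasks to experts rarely knows either party well. When only one side has hidden types, the largest sustainable arrival rate of tasks is described by linear flow constraints. We show that no effective description exists when both sides have hidden types and experts turn over.

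In our model, patient tasks and experts arrive with independent types drawn from known finite priors. The success probability of every pair of types is known, an attempt reveals only success or failure, and an expert leaves after a fixed number of attempts. We characterize the maximum throughput by finite batch problems. We then prove that no algorithm, given such a system, approximates this throughput within any constant factor. For every $K\ge2$, telling a load of at most $1/K$ from a load of at least $K$ is as hard as the halting problem. The types and the number of attempts per expert are part of the input. Even at load at most $1/K$, the least achievable peak of the expected backlog, from an empty start, has no computable bound. In contrast, the throughput is computable to any precision if either side has visible types. With richer feedback, computation to arbitrary precision is already impossible at two attempts per expert. The proofs reduce from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
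\end{abstract}

\section{Introduction}\label{sec:intro}

Question-answering sites, labour marketplaces and support desks must decide who should try which task. Most of what they know about their tasks and their workers comes from the outcomes of these decisions.

There is a good theory when one side of the market is known. Shah, Gulikers, Massouli\'e and Vojnovi\'c \cite{SGMV} study tasks with hidden types and experts with known skills. They attach a posterior distribution to each task, describe the sustainable arrival rates by linear flow constraints on these posteriors, and attain those rates with a backpressure policy. Johari, Kamble and Kanoria \cite{JKK} study the mirror image: jobs are known, while workers have hidden types and leave after a fixed number of matches. In both cases the market splits into single-agent learning problems, which interact only through capacity constraints.

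The paper \cite{SGMV} closes by raising the case in which task types and expert skills are both unknown. Two questions come first:
\begin{itemize}
\item Does the maximum throughput still have an effective description, exact or approximate?
\item Can the necessary backlog be bounded from the parameters, at least when spare capacity is ample?
\end{itemize}

We answer both negatively, in the model that combines the tasks of \cite{SGMV} with the workers of \cite{JKK}. Turnover makes the uncertainty about skills permanent, since every newcomer has to be assessed. The model is otherwise elementary. There are finitely many types, they are independent and never change, all distributions are known, and feedback is binary.

The new phenomenon is that an outcome gives \emph{relative} information. Two experts who fail on the same task may be known to resemble each other although neither is known individually. Comparisons can be chained, and a chain that returns to its starting point can reveal an individual's skill. The throughput therefore depends on which patterns of short cycles can coexist in a finite network of comparisons. The recent refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV} shows that questions of this kind are undecidable. Our work is to enforce such a pattern against every adaptive policy, using only successes and failures, and to turn a small defect in the pattern into an arbitrarily large loss of throughput.

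Our contributions are as follows.
\begin{itemize}[noitemsep,topsep=2pt]
\item We characterize the maximum throughput by finite batch problems, and give a stabilizing policy for every smaller arrival rate. The throughput is computable to any precision if either side has visible types, or if each expert makes one attempt.
\item Our main result is that, in general, no algorithm approximates the throughput within any constant factor, whatever its running time.
\item It follows that every algorithmic hierarchy of relaxations has unbounded gap. It also follows that the least peak expected backlog from an empty start has no computable bound, even at a load of $1\%$.
\item If failures can carry non-binary feedback, the throughput cannot be computed to arbitrary precision even when each expert makes two attempts.
\end{itemize}
These are worst-case statements about algorithms that receive the system as input. The hard systems are engineered. They have many types, and in the binary case experts make many attempts. We do not treat a permanent panel of experts with an unknown skill matrix.

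Section~\ref{sec:system} sets up the model, and Section~\ref{sec:stability} states the main results. Section~\ref{sec:case} constructs the hard systems. Section~\ref{sec:feedback} treats richer feedback. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conc} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Setting}\label{sec:system}

There are a finite set $C$ of task types and a finite set $S$ of expert types. An attempt by an expert of type $s$ on a task of type $c$ succeeds with probability $p_{s,c}$, independently of other attempts given the types. A success resolves the task, which then leaves. An expert leaves after $L$ attempts. We call $L$ the \emph{tenure}.

Types are hidden. As in \cite{SGMV}, the platform sees only the \emph{mixed type} of a newcomer, which is the distribution from which its type is drawn. A task has mixed type $z$ with probability $\pi_z>0$, where $z$ ranges over a finite set $\mathcal Z$ of distributions on $C$. An expert has mixed type $y$ with probability $\rho_y>0$, where $y$ ranges over a finite set $\mathcal Y$ of distributions on $S$. Different individuals are independent.

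A \emph{system} is the finite list $(C,S,p,\mathcal Z,\pi,\mathcal Y,\rho,L)$, with all numbers rational. The platform knows it. We require every task type to be solvable, in the sense that
\[
\kappa=\max_{c\in C}\Big(\sum_{y}\rho_y\sum_s y_s\,p_{s,c}\Big)^{-1}<\infty .
\]
A task that is handed to one new expert after another, for one attempt each, thus uses at most $\kappa$ experts in expectation. We call this \emph{clean-up}.

Individual posteriors no longer form a sufficient state. For example, take $S=C=\{0,1\}$, uniform priors and $p_{s,c}=\indic{s\ne c}$. After two experts fail on the same task, all three marginal posteriors are still uniform. Yet if one of the two fails on another task, the other is certain to fail on it too.

\subsection{Single Batch Scenario}

Suppose that $n$ tasks and $m$ experts, drawn as above, are present together and that nobody else arrives. Let $U(n,m)$ be the least expected number of tasks left unresolved by an adaptive procedure. There are at most $mL$ attempts. Hence $U(n,m)$ is a rational number that can be computed by backward induction, and randomization does not lower it.

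\subsection{Online Arrivals}

Tasks and experts arrive in independent Poisson processes of rates $\lambda$ and $1$, and the platform starts empty. Attempts are instantaneous, so the scarce resource is the number of attempts that experts will make. Both sides wait as long as needed.

A \emph{policy} chooses attempts on the basis of past arrivals, mixed types and outcomes. It may be randomized, and it need not be computable. Let $N(t)$ be the number of unresolved tasks at time $t$. A policy is \emph{stable} if $\sup_t\EE N(t)<\infty$.

An exponential server of known skill, as in \cite{SGMV}, corresponds here to a Poisson stream of experts with a visible type and tenure one.

\section{Optimal Stability}\label{sec:stability}

Define the \emph{maximum throughput} $\lambda^*$ by
\begin{equation}\label{eq:cap}
\frac1{\lambda^*}=\inf_{n\ge1,\ m\ge0}\ \frac{m+\kappa\,U(n,m)}{n}.
\end{equation}
Since $U(n,0)=n$ and $U(n,m)\ge n-mL$, we have $1/\kappa\le\lambda^*\le L$. We call $\lambda/\lambda^*$ the \emph{load}. The first theorem justifies these names.

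\begin{theorem}\label{thm:cap}
If $\lambda<\lambda^*$, then there is a stable policy. If $\lambda>\lambda^*$, then $\liminf_{t\to\infty}\EE N(t)/t>0$ under every policy.
\end{theorem}

For a rational $\lambda<\lambda^*$, a stable policy can be found by trying pairs $(n,m)$ until the ratio in \eqref{eq:cap} drops below $1/\lambda$. The difficulty is to know when to give up. With one-sided uncertainty, flow constraints of the kind used in \cite{SGMV,JKK} supply matching upper bounds. We record this for our model.

\begin{proposition}\label{prop:onesided}
One algorithm computes $\lambda^*$ to any requested precision for all systems that satisfy at least one of the following conditions: every $y\in\mathcal Y$ is a point mass; every $z\in\mathcal Z$ is a point mass; $L=1$.
\end{proposition}

We now state the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that takes a Turing machine $M$ and an integer $K\ge2$, and outputs a system and a rational $\lambda_0>0$, such that:
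\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item if $M$ halts, then $\lambda^*\ge K\lambda_0$;
\item if $M$ does not halt, then $\lambda^*\le\lambda_0/K$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix an integer $K\ge2$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item No algorithm returns a number in $[\lambda^*/K,K\lambda^*]$ for every system.
\item Suppose that an algorithm, given any system, prints a finite or infinite sequence of rational upper bounds on $\lambda^*$. Then for some system all the printed bounds are at least $K\lambda^*$.
\item Let $B$ be a computable integer-valued function of a system and a rational arrival rate. Then there are a system and a rate $\lambda\le\lambda^*/K$ for which every policy has $\sup_t\EE N(t)>B$.
\end{enumerate}
\end{corollary}

Part (b) covers every hierarchy of linear, semidefinite or Lagrangian relaxations that can be generated and solved effectively. By part (a), a family of policies whose throughput can be calculated from the system cannot guarantee any fixed fraction of $\lambda^*$.

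The proof of Theorem~\ref{thm:main} uses two kinds of task. A \emph{hard} task can be resolved efficiently only by an expert whose speciality is known. An \emph{easy} task is resolved by almost any attempt, but occasionally it survives two attempts and so compares two experts. Comparisons are therefore supplied by the stream of tasks, and their number does not grow when experts become abundant. We make this supply sufficient if $M$ halts, and slightly insufficient otherwise. In the second case a small fraction of the hard tasks must be resolved by guessing. We then make guessing as costly as we wish without changing that fraction.

\section{Calibration Systems: A Case Study}\label{sec:case}

This section builds the system of Theorem~\ref{thm:main} in three steps.

\subsection{Tests that reward cycles}

A \emph{subgroup test} consists of a finite alphabet $\Sigma$, a finite set $W_0$ of words in $\Sigma\cup\Sigma^{-1}$, and a family $\mathcal D$ of subsets of $W_0$. An \emph{action} assigns to each letter a permutation of a finite nonempty set $\Omega$. A point $\omega\in\Omega$ \emph{passes} if $\{w\in W_0:\omega w=\omega\}\in\mathcal D$. The following is the only deep result that we use.

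\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, with \cite[Theorem 1.1]{BCV}}]\label{thm:BCLV}
From a Turing machine $M$ one can compute a subgroup test and a rational $\delta_0\in(0,1]$ with the following properties. If $M$ halts, then in some action every point passes. If $M$ does not halt, then in every action at least a fraction $\delta_0$ of the points fail.
\end{theorem}

In \cite{BCLV} a test draws one of finitely many such conditions at random. Requiring all the conditions of positive probability at once preserves both conclusions.

A comparison network gains information when a walk closes up. It cannot directly reward a walk for staying open. We therefore pass to tests in which closing more walks never hurts.

\begin{definition}[Matching test]
There are four \emph{roles} $r=(r_1,r_2)\in\{0,1\}^2$. A \emph{matching test} consists of:
\begin{itemize}[noitemsep,topsep=2pt]
\item a finite set $A$ of colours, with a \emph{side} $h_a(r)\in\{0,1\}$ for each colour and role;
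\item a finite set $W$ of words over $A$, each of length at least two;
\item for each role $r$, a nonempty family $\cF_r$ of subsets of $W$ that is closed under taking supersets.
\end{itemize}
An \emph{arrangement} is a finite nonempty set $V$ with roles $r(v)$ and, for each colour $a$, a partial matching that joins only vertices of opposite $a$-sides. A word \emph{closes} at $v$ if one can follow its colours from $v$ and the walk ends at $v$. The vertex $v$ \emph{passes} if the set of words that close at $v$ belongs to $\cF_{r(v)}$.
\end{definition}

\begin{lemma}\label{lem:test}
From $M$ one can compute a matching test and a rational $\delta_1\in(0,1]$ with the following properties. If $M$ halts, there is an arrangement in which all matchings are perfect, the four roles are equally frequent, and every vertex passes. If $M$ does not halt, then in every arrangement at least a fraction $\delta_1$ of the vertices fail.
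\end{lemma}

\subsection{Secrets and links}

Fix this test. A \emph{channel} is either a colour $a\in A$, or a pair $(w,i)$ with $w\in W$ and $1\le i\le|w|$. Its colour is $a$ in the first case and the $i$th letter of $w$ in the second. Let $R$ be twice the number of channels. Number the pairs $(k,h)$, for channels $k$ and $h\in\{0,1\}$, by distinct integers $e(k,h)\in\{0,\dots,R-1\}$. Put
\begin{equation}\label{eq:par1}
\delta=\frac{\delta_1}{4R^2},\qquad d=2R^2\Big\lceil\frac{R}{\delta^2}\Big\rceil,\qquad P=|A|\,d .
\end{equation}
Let $q>d$ be a prime, and regard $[d]=\{1,\dots,d\}$ as a subset of $\FF_q$.

Fix a role $r$. For a channel $k$ of colour $a$, and $h=h_a(r)$, define two linear forms in $x\in\FF_q^{A\times[d]}$:
\[
O_k(x)=\sum_{t\in[d]}t^{e(k,h)}x(a,t),\qquad I_k(x)=\sum_{t\in[d]}t^{e(k,1-h)}x(a,t).
\]
These $R$ forms are linearly independent, because $R\le d$. The space of \emph{states} of role $r$ is
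\[
X_r=\big\{x:\ I_a(x)=0\ \text{ for } a\in A,\quad I_{w,i}(x)=O_{w,i+1}(x)\ \text{ for } w\in W,\ 1\le i<|w|\big\}.
\]
The \emph{secrets} of a state are
\[
b_a=O_a\quad(a\in A),\qquad b_w=O_{w,1}-I_{w,|w|}\quad(w\in W).
\]
Each secret contains a form, $O_a$ or $O_{w,1}$, that occurs in no constraint and in no other secret. Hence the secrets of a uniform state are independent and uniform.

Now let $V$ be any finite set with roles, and let each $v\in V$ have a state $x_v\in X_{r(v)}$. A \emph{port} is a triple $(v,a,t)$, with value $x_v(a,t)$. For each $(a,t)$ there is also a \emph{ground} port, with value $0$. A \emph{link} joins two distinct ports with the same $(a,t)$, and its value is the difference of their values. For a set $E$ of links, let $\ker E$ be the subspace of $\prod_vX_{r(v)}$ on which all links of $E$ have value zero. A linear form is \emph{determined} by $E$ if it vanishes on $\ker E$. It can then be calculated from the values of the links.

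\begin{definition}
A vertex $v$ is \emph{calibrated} by $E$ if $b_a(x_v)$ is determined for every $a\in A$, and the set of words $w$ for which $b_w(x_v)$ is determined belongs to $\cF_{r(v)}$.
\end{definition}

\begin{lemma}\label{lem:links}
The following hold for every prime $q>d$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item Take an arrangement whose matchings are perfect. For every pair $\{u,v\}$ matched in colour $a$, and every $t\in[d]$, link $(u,a,t)$ to $(v,a,t)$. For each $v$, some set $E_v$ of at most $Rd/2$ of these $P|V|/2$ links determines every $b_a(x_v)$, and every $b_w(x_v)$ such that $w$ closes at $v$.
\item If $M$ does not halt, then any set $E$ of links that calibrates $n$ vertices, on any set $V$ with roles, satisfies $|E|\ge(1+\delta)Pn/2$.
\end{enumerate}
\end{lemma}

Thus $P/2$ links per calibrated vertex suffice if $M$ halts, and otherwise at least $1+\delta$ times as many are needed. Part (ii) permits arbitrary link patterns, unlimited uncalibrated helpers, and links to ground. The gap $\delta$ does not depend on $q$.

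\subsection{The system}

We say that a pair $(r,x)$ with $x\in X_r$ \emph{accepts} $\gamma\in\FF_q^{A\cup W}$ if
\[
b_a(x)=\gamma_a\ \text{ for all }a\in A,\qquad\text{and}\qquad\{w:b_w(x)=\gamma_w\}\in\cF_r .
\]
Choose a prime $q\ge16K^29^P/\delta$, which exceeds $d$, and put
\begin{equation}\label{eq:par2}
\varepsilon=\frac{\delta}{20},\quad
\beta=\Big(1+\frac\delta2\Big)\frac P2\,\frac{q^2}{\varepsilon^2},\quad
L_0=\Big\lceil\frac{4Rdq^2}{\delta\varepsilon^2}\Big\rceil,\quad
L=\Big\lceil\frac{8PL_0}{\delta}\Big\rceil .
\end{equation}
Note that $L\ge q$ and $L\ge4\beta$.

\begin{definition}[Calibration$(M,K)$ system]
An expert has tenure $L$, a visible uniform role $r$, and a hidden state $x$ that is uniform on $X_r$. A task is easy with probability $\beta/(1+\beta)$, and hard otherwise.
\begin{itemize}[noitemsep,topsep=2pt]
\item An easy task has a visible uniform label $(a,t,g)\in A\times[d]\times\FF_q$ and a hidden uniform $\chi\in\FF_q$. An attempt on it by $(r,x)$ \emph{fails} with probability
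$\varepsilon\,\indic{x(a,t)=\chi+h_a(r)g}$.
\item A hard task has a visible uniform label $\gamma\in\FF_q^{A\cup W}$. An attempt on it by $(r,x)$ \emph{succeeds} with probability $L^{-1}\indic{(r,x)\text{ accepts }\gamma}$.
\end{itemize}
\end{definition}

This is a system in the sense of Section~\ref{sec:system}. A type consists of the visible and hidden data, and a mixed type is the law of the type given the visible data. Every $\gamma$ is accepted by a state whose secrets equal $\gamma$, so $\kappa<\infty$. Hard tasks give $\kappa\ge L$.

\begin{proposition}\label{prop:yes}
If $M$ halts, then Calibration$(M,K)$ has $\lambda^*\ge(1+\beta)/2$.
\end{proposition}

\begin{proposition}\label{prop:no}
If $M$ does not halt, then Calibration$(M,K)$ has $\lambda^*\le(1+\beta)/(2K^2)$.
\end{proposition}

The second proposition needs more than Lemma~\ref{lem:links}. A comparison that reveals no link still shifts the posterior, and a policy can accumulate such evidence to reveal later links more cheaply. An entropy argument shows that this reduces the expected cost of a link by a factor of at most $e^{\varepsilon}$.

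\section{General Feedback Structure}\label{sec:feedback}

As in \cite[Section 6]{SGMV}, suppose that a failed attempt also returns a symbol. We take the set of symbols to be finite, with a known rational law that depends on $(s,c)$. Formula \eqref{eq:cap}, Theorem~\ref{thm:cap} and Proposition~\ref{prop:onesided} remain valid, and the proofs below cover this case. In particular, tenure one is computable. Tenure two is not.

\begin{theorem}\label{thm:two}
No algorithm, given a system with finite feedback and tenure $L=2$ and a positive rational tolerance, always computes $\lambda^*$ within that tolerance.
\end{theorem}

Here the two sides exchange their functions. Tasks carry the states, and links come from raters who each report on two tasks with the same unknown bias. Unlike Theorem~\ref{thm:main}, this result does not exclude approximation within a constant factor.

\section{Related Work}\label{sec:related}

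The closest work is on \emph{matching with one-sided uncertainty}. Besides \cite{SGMV,JKK}, it includes Massouli\'e and Xu \cite{MX} on labelling with capacitated experts, Bimpikis and Markakis \cite{BM} on service hierarchies, and Hsu, Xu, Lin and Bell \cite{HXLB} on uncertain payoffs. Our model takes its ingredients from \cite{SGMV,JKK}, and Proposition~\ref{prop:onesided} adapts their flow formulations. Freund, Lykouris and Weng \cite{FLW} bound the transient backlog polynomially when permanent servers have unknown rates and job types are visible. Corollary~\ref{cor:main}(c) excludes any computable bound on the peak expected backlog in our setting.

\emph{Uncertainty on both sides} has been analysed in models with special structure. Examples are crowdsourcing with binary labels and unreliable workers \cite{KOS}, and matching with evolving reputations \cite{AS}. Theorem~\ref{thm:main} shows that an effective theory of throughput needs some such restriction.

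In the \emph{complexity of queueing and matching}, Papadimitriou and Tsitsiklis \cite{PT} proved that optimal control of closed networks is EXP-complete. Yan and Varma \cite{YV} recently showed that, with impatient agents, approximating matching throughput within a small constant error is NP-hard. Gamarnik and Katz \cite{GK} proved that stability is undecidable for a \emph{given} priority policy in networks with deterministic timing. Our result concerns the existence of any stable policy, and it tolerates an arbitrary multiplicative gap in the load.

For \emph{partially observed control}, approximation is undecidable in general \cite{MHC}. Those reductions use a hidden state that evolves under the controller's actions. With a single static hidden environment, approximation algorithms exist \cite{BR}. Our hidden variables are static and independent, and the difficulty comes from the unbounded number that can be compared. In information theory, undecidability is known for network coding \cite{Li}, and recent preprints prove uncomputability for Gaussian networks \cite{Gauss} and for quantum capacity \cite{Quant}. We do not use these results.

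Our source of undecidability is the theory of \emph{subgroup tests} \cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. The use of one distinguished involution without fixed points in Lemma~\ref{lem:test} is suggested by the sign flip of those papers. The polynomial encoding in Lemma~\ref{lem:links} is in the spirit of Shamir's secret sharing \cite{Sha} and Tanner's codes \cite{Tan}. The random sampling step in its proof follows an idea of Katz and Trevisan \cite{KT}.

\section{Conclusion}\label{sec:conc}

With hidden types on one side, the maximum throughput of a task-expert system can be approximated by linear programs. With hidden types on both sides and expert turnover, it can still be approached by batch policies, but no algorithm estimates it within any constant factor on all systems.

Several questions remain. We do not know whether binary feedback with a fixed tenure $L\ge2$ is enough for uncomputability, or whether some single system has a throughput that is an uncomputable real number. It would also be useful to find natural conditions on the skill matrix, such as monotonicity in a one-dimensional ability, under which policies based on individual posteriors are nearly optimal.

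\section{Proofs}\label{sec:proofs}

Logarithms are natural.

\subsection{Proof of Theorem~\ref{thm:cap}}

Let $\lambda<\lambda^*$, and choose $(n,m)$ with $\lambda(m+\kappa U(n,m))<n$. Group consecutive tasks into batches of $n$, and treat the batches in order. To treat a batch, wait for the next $m$ experts, run an optimal batch procedure, and clean up the remaining tasks.

The treatment times are independent, identically distributed and of phase type, with mean at most $m+\kappa U(n,m)$. The batches thus form a single-server queue with Erlang interarrival times and load below one. Its stationary queue length has finite mean. The law at time $t$ from the empty state is at most a constant multiple of the stationary law. Hence the policy is stable.

For the converse, fix any rate $\lambda$, any policy and a time $t\ge1$. Put $n_t=\lceil\lambda t+t^{2/3}\rceil$ and $m_t=\lceil t+t^{2/3}\rceil$. A procedure for $n_t$ tasks and $m_t$ experts can draw artificial Poisson arrival times and imitate the policy up to time $t$. If the imitation would need more tasks or experts than the batch contains, the procedure does nothing. By Chebyshev's inequality this has probability at most $(\lambda+1)t^{-1/3}$. The expected number of tasks that have not yet arrived at time $t$ is at most $t^{2/3}+1+\sqrt{\lambda t}$. Therefore
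\begin{equation}\label{eq:sim}
U(n_t,m_t)\le\EE N(t)+\Delta_t,\qquad
\Delta_t=t^{2/3}+1+\sqrt{\lambda t}+(\lambda+1)n_tt^{-1/3}=o(t).
\end{equation}
By \eqref{eq:cap}, $\kappa U(n_t,m_t)\ge n_t/\lambda^*-m_t$. Hence $\liminf_t\EE N(t)/t\ge(\lambda/\lambda^*-1)/\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:onesided}}

Call an optimal $(n,m)$ procedure followed by clean-up a \emph{complete procedure}. It resolves all $n$ tasks with a random number $T$ of experts, where $\EE T\le m+\kappa U(n,m)$. By Wald's identity, the expected number of these experts with mixed type $y$ is $\rho_y\EE T$.

\emph{Visible expert types, or $L=1$.} Given the task types, outcomes are independent, with laws that depend on the expert only through its mixed type. Fix an integer $H\ge1$. A \emph{route} $\tau$ for $z$ is a decision tree of depth at most $H$ that selects, from a task's own outcomes, the mixed type of its next expert, or stops. Let $a_y(\tau)$ be the expected number of attempts by experts of mixed type $y$, and let $f(\tau)$ be the probability that the task remains unresolved. Let $c_H$ be the value of the finite linear program
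\[
\min_{\mu,\alpha\ge0}\ \mu+\kappa\sum_\tau\alpha_\tau f(\tau)
\quad\text{subject to}\quad
\sum_{\tau\text{ for }z}\alpha_\tau=\pi_z,\qquad\sum_\tau\alpha_\tau a_y(\tau)\le L\mu\rho_y .
\]
Give $n$ tasks independent routes according to $\alpha$, and take slightly more than $\mu n$ experts. The law of large numbers yields $1/\lambda^*\le c_H$.

Conversely, take a complete procedure. Fix all randomness except the hidden type of one task and the outcomes of attempts on it. That task then follows a fixed decision tree. Cut these trees at depth $H$ and average over the fixed randomness and the tasks. This gives a feasible point with $\mu=\EE T/n$. At most $L\,\EE T/H$ tasks in expectation receive more than $H$ attempts, so the objective is at most $(1+\kappa L/H)\mu$. Thus
$1/\lambda^*\le c_H\le(1+\kappa L/H)/\lambda^*$.

\emph{Visible task types.} Write $\pi_c$ for the frequency of type $c$. A \emph{plan} $\tau$ for $y$ is a decision tree of depth at most $L$ that selects, from an expert's own outcomes, the type of its next task, or stops. Let $g_c(\tau)$ be the expected number of tasks of type $c$ that it resolves. Minimize $\mu$ over $\alpha\ge0$ subject to
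\[
\sum_{\tau\text{ for }y}\alpha_\tau=\mu\rho_y,\qquad\sum_\tau\alpha_\tau g_c(\tau)=\pi_c .
\]
Given a feasible point, let $\lceil\mu n\rceil$ experts follow independent random plans in turn, until a requested task type is exhausted. By the law of large numbers, all but $o(n)$ of $n$ tasks are resolved. Conversely, fix all randomness of a complete procedure except the type and outcomes of one expert. This yields a plan, and averaging gives a feasible point with $\mu=\EE T/n$. So the value of this program is $1/\lambda^*$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Take $(\Sigma,W_0,\mathcal D)$ and $\delta_0$ from Theorem~\ref{thm:BCLV}. We may assume that the words are nonempty, by writing the identity as $\xi\xi^{-1}$. We may also assume $\mathcal D\ne\emptyset$. Otherwise no point ever passes, and the same is true of the test $W_0=\{\xi\xi^{-1}\}$, $\mathcal D=\{\emptyset\}$.

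The colours are the letters of $\Sigma$, two further symbols $\iota$ and $\jmath$, and symbols $\zeta_{w,i}$ for $w\in W_0$ and $i\in\{1,2,3\}$. Set $h_\jmath(r)=r_2$, and $h_a(r)=r_1$ for all other colours. For $w\in W_0$, obtain $\bar w$ by replacing each letter $\xi$ with $\xi\iota$ and each $\xi^{-1}$ with $\iota\xi$. Put
\[
w^{(i)}=\bar w\,\zeta_{w,i}\,\jmath\,\zeta_{w,i}.
\]
Let $W$ consist of $\iota\iota$ and all the words $\bar w$ and $w^{(i)}$. If $r_1=1$, a set belongs to $\cF_r$ when it contains $\iota\iota$. If $r_1=0$, a set belongs to $\cF_r$ when, for some $D\in\mathcal D$, it contains $\bar w$ for every $w\in D$, and at least one $w^{(i)}$ for every $w\in W_0\setminus D$. Let $\delta_1=\delta_0/2$.

\emph{Suppose that $M$ halts.} Take an action in which all points pass. By doubling it, assume that $|\Omega|$ is even. Fix an involution $J$ of $\Omega$ without fixed points, and a map $\mathrm{sg}:\Omega\to\{0,1\}$ that takes both values on each pair of $J$.

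For $w\in W_0$, the pairs $\{\omega,\omega w\}$ with $\omega w\ne\omega$ form disjoint cycles and single edges. They are therefore covered by three matchings. Complete each to a perfect matching of $\Omega$. As an involution it is conjugate to $J$, say equal to $\zeta_{w,i}J\zeta_{w,i}^{-1}$. This defines a permutation for each colour $\zeta_{w,i}$. Let $\iota$ act as the identity.

Let $V=\Omega\times\{0,1\}$, where $(\omega,h)$ has role $(h,\mathrm{sg}(\omega))$. A colour $a\ne\jmath$ matches $(\omega,0)$ with $(\omega a,1)$. The colour $\jmath$ matches $(\omega,h)$ with $(\omega J,h)$. The matchings are perfect, and the roles are equally frequent. The word $\bar w$ leads from $(\omega,0)$ to $(\omega w,0)$. So it closes if $\omega w=\omega$, and otherwise some $w^{(i)}$ closes. The word $\iota\iota$ always closes. Hence every vertex passes.

\emph{Suppose that $M$ does not halt.} Take any arrangement, and let $V_h$ be the set of vertices with $r_1=h$. For $\xi\in\Sigma$, the word $\xi\iota$ defines a partial injection of $V_0$ into itself, with inverse $\iota\xi$. Extend these maps to permutations of $V_0$.

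Let $v\in V_0$ pass the matching test, with witness $D$. If $w\in D$, then $\bar w$ closes at $v$, so $vw=v$. If $w\notin D$, then some $w^{(i)}$ closes at $v$, so $\bar w$ can be followed from $v$. Its endpoint is not $v$, since otherwise $\jmath$ would match a vertex with itself. So $vw\ne v$. Thus $v$ passes the subgroup test.

It follows that at least $\delta_0|V_0|$ vertices of $V_0$ fail. Also, at least $|V_1|-|V_0|$ vertices of $V_1$ are unmatched in colour $\iota$, and these fail. In total at least $\delta_0\max(|V_0|,|V_1|)\ge\delta_1|V|$ vertices fail. \qed

\subsection{Proof of Lemma~\ref{lem:links}}

\textbf{(i)} Let $u$ and $v$ be matched in colour $a$, and let $h=h_a(r(u))$. Their sides are opposite, so for each channel $k$ of colour $a$,
\[
\sum_t t^{e(k,h)}\big(x_u(a,t)-x_v(a,t)\big)=O_k(x_u)-I_k(x_v).
\]
For $k=a$, the right side equals $b_a(x_u)$. If $w$ closes along $v_0,\dots,v_\ell=v_0$, the constraints defining the states give
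\[
\sum_{i=1}^\ell\big(O_{w,i}(x_{v_{i-1}})-I_{w,i}(x_{v_i})\big)=b_w(x_{v_0}).
\]
For a given vertex we have used at most $d$ links for each of the $R/2$ channels.

\medskip\noindent\textbf{(ii)} Suppose that exactly $n\ge1$ vertices are calibrated and that $|E|<(1+\delta)Pn/2$. We construct an arrangement on these vertices in which fewer than $\delta_1n$ fail. This contradicts Lemma~\ref{lem:test}.

\emph{Step 1: certificates.} Let $b$ be a determined secret of a vertex $u$. On $\prod_vX_{r(v)}$, the form $b(x_u)$ is a linear combination of link values. Expand that combination as $\sum_{v,a,t}\varphi_v(a,t)x_v(a,t)$, and call $\varphi$ a \emph{certificate} of $b(x_u)$. Consider the graph whose nodes are the ports and whose edges are the links. Then $\varphi$ vanishes at isolated ports. It takes opposite values at two non-ground ports that form a component.

For each $v$, the form $\sum_{a,t}\varphi_v(a,t)x(a,t)-\indic{v=u}b(x)$ vanishes on $X_{r(v)}$. It is therefore a combination of the constraints defining $X_{r(v)}$. In particular, there are unique coefficients with
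\[
\sum_{a,t}\varphi_v(a,t)x(a,t)=\sum_k\big(\outc_k(v)O_k(x)+\inc_k(v)I_k(x)\big).
\]
So $\varphi_v(a,\cdot)$ is a polynomial of degree less than $R$. For a channel $k$ of colour $a$, and $h=h_a(r(v))$, its coefficient of $t^{e(k,h)}$ is $\outc_k(v)$, and its coefficient of $t^{e(k,1-h)}$ is $\inc_k(v)$. The shape of the constraints gives, for all $v$,
\begin{align}
&\text{if }b=b_a:&&\outc_a(v)=\indic{v=u};\label{eq:certa}\\
&\text{if }b=b_w:&&\outc_{w,1}(v)=-\inc_{w,|w|}(v)=\indic{v=u},\quad
\outc_{w,i+1}(v)=-\inc_{w,i}(v)\ \ (i<|w|).\label{eq:certw}
\end{align}

\emph{Step 2: most ports are paired.} Call a port \emph{paired} if its component consists of exactly two ports, both belonging to calibrated vertices. Let $\Pi$ be the number of paired ports, and $\Lambda$ the number of non-isolated ports of calibrated vertices.

If $u$ is calibrated, a certificate of $b_a(x_u)$ has $\varphi_u(a,\cdot)\ne0$ by \eqref{eq:certa}. This polynomial has fewer than $R$ roots. Hence $\Lambda\ge nP(1-R/d)$.

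A component with $j\ge2$ ports has at least $j-1$ links. Unless its ports are paired, this is at least $2/3$ of the number of its ports that belong to calibrated vertices. Therefore $|E|\ge\Pi/2+\frac23(\Lambda-\Pi)$, and
\[
\Pi\ge4\Lambda-6|E|>nP(1-4R/d-3\delta)\ge nP(1-4\delta).
\]
Consequently, for each colour $a$, at most $8\delta|A|n\le4R\delta n$ calibrated vertices have fewer than $d/2$ paired ports of colour $a$.

\emph{Step 3: partners form an arrangement.} Call two calibrated vertices \emph{$a$-partners} if at least $R$ ports of colour $a$ of one are paired with ports of the other. Polynomials of degree less than $R$ are determined by $R$ values. So for $a$-partners $u,v$, every certificate satisfies
\begin{equation}\label{eq:partner}
\varphi_v(a,\cdot)=-\varphi_u(a,\cdot).
\end{equation}
Apply this to a certificate of $b_a(x_u)$. If $u$ and $v$ had the same $a$-side, then $\outc_a(v)=-1$, contrary to \eqref{eq:certa}. So partners have opposite sides. If $v$ had a second $a$-partner $u'$, then $u'$ would have the same side and the same polynomial as $u$. This gives $\outc_a(u')=1$, again contrary to \eqref{eq:certa}. The partner relations thus define an arrangement on the calibrated vertices.

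\emph{Step 4: most vertices have partners.} Fix $a$. Let $V'$ be the set of calibrated vertices that have at least $d/2$ paired ports of colour $a$, but no $a$-partner. The paired $a$-ports of each $v\in V'$ lead to at least $d/(2R)$ distinct calibrated vertices. Among these, choose $R$ disjoint groups of size $d/(2R^2)\ge R/\delta^2$.

Mark each calibrated vertex independently with probability $\delta$. A given group has no marked member with probability at most $(1-\delta)^{R/\delta^2}\le\delta/R$. Call $v\in V'$ \emph{missed} if one of its groups has no marked member. This has probability at most $\delta$. Fix a marking for which the set $V''$ of marked or missed vertices has size at most $2\delta n$.

If $v\in V'$ is not missed, then $R$ of its $a$-ports are paired with ports of marked vertices. By interpolation, $\varphi_v(a,\cdot)$ is a linear function of their polynomials. Hence one linear map, the same for all certificates, sends $(\varphi_v(a,\cdot))_{v\in V''}$ to $(\outc_a(v))_{v\in V'}$. Its domain has dimension $R|V''|$. By \eqref{eq:certa}, certificates of $b_a(x_u)$ for $u\in V'$ are sent to all the unit vectors. So $|V'|\le2R\delta n$.

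Together with Step 2, at most $6R\delta n$ calibrated vertices have no $a$-partner.

\emph{Step 5: most vertices pass.} For each channel $(w,i)$, following the first $i-1$ letters of $w$ is injective where it is defined. So at most $6R\delta n$ starting vertices have their $w$-walk blocked at step $i$. There are at most $R/2$ channels. Hence every word can be followed from all but at most $3R^2\delta n<\delta_1n$ vertices.

Let $u$ be a calibrated vertex from which every word can be followed. Suppose that $b_w(x_u)$ is determined, and take a certificate of it. Let $u=v_0,\dots,v_\ell$ be the walk of $w$. By \eqref{eq:certw}, $\outc_{w,1}(v_0)=1$. By \eqref{eq:partner} and the opposite sides, $\inc_{w,i}(v_i)=-\outc_{w,i}(v_{i-1})$. Using \eqref{eq:certw} at each intermediate vertex, we reach $\inc_{w,\ell}(v_\ell)=-1$. By \eqref{eq:certw} once more, $v_\ell=u$.

So every word whose secret is determined closes at $u$. Since $u$ is calibrated and $\cF_{r(u)}$ is closed under supersets, $u$ passes. \qed

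\subsection{Proof of Proposition~\ref{prop:yes}}

Take $n$ tasks and $m=\lceil2n_H\rceil$ experts, where $n_H=n/(1+\beta)$ is the expected number of hard tasks. We show that all tasks can be resolved with probability tending to one as $n\to\infty$. Then $U(n,m)=o(n)$, and \eqref{eq:cap} gives the result.

Fix the passing arrangement of Lemma~\ref{lem:test}. Its four roles are equally frequent. With probability tending to one, we can therefore organize $(1+2\delta/5)n_H+O(1)$ of the experts into disjoint copies of it, called teams. We first describe the work of a team as if tasks of every label were unlimited.

\emph{Acquiring links.} Consider a link of Lemma~\ref{lem:links}(i), between $(u,a,t)$ and $(v,a,t)$, where $u$ has $a$-side $0$. In a \emph{trial}, draw $g\in\FF_q$ uniformly and take a fresh easy task with label $(a,t,g)$. Let $u$ attempt it, and if $u$ fails, let $v$ attempt it. Whatever the states, both fail with probability $\varepsilon^2/q^2$. In that case $x_v(a,t)-x_u(a,t)=g$, and the link is acquired. Run trials until this happens, but at most $L_0$ times.

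Which links are acquired is independent of the states. A link is not acquired with probability at most $q^2/(\varepsilon^2L_0)\le\delta/(4Rd)$. So for each $v$, all of $E_v$ is acquired with probability at least $1-\delta/8$. Each expert spends at most $PL_0\le\delta L/8$ attempts on trials.

The expected number of easy tasks of a given label used per team member is at most $q/(2\varepsilon^2)$. The expected supply of that label is $\beta n_H/(Pq)=(1+\delta/2)n_H\,q/(2\varepsilon^2)$. Teams are independent and $2\delta/5<\delta/2$. By the law of large numbers, the supply suffices with probability tending to one.

\emph{Resolving hard tasks.} If $E_v$ is acquired, choose a label $\gamma$ that equals the secrets of $v$ on $A$ and on the words closing at $v$, and is uniform elsewhere. Since $v$ passes, it accepts $\gamma$. The label $\gamma$ is uniformly distributed. Let $v$ make $L-PL_0$ attempts on hard tasks with this label.

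Each team member then resolves at least $(1-\delta/8)^2\ge1-\delta/4$ hard tasks in expectation, spread evenly over the labels. We have $(1+2\delta/5)(1-\delta/4)>1$. So, with probability tending to one, the teams would resolve more tasks of every label than the batch contains. In the actual batch they resolve them all.

\emph{Resolving the remaining easy tasks.} At least $0.6\,n_H-O(1)$ experts are unused. They can make at least $2.4\,\beta n_H-O(1)$ attempts. Each attempt resolves an easy task with conditional probability at least $1-\varepsilon>1/2$, and there are at most $\beta n_H+o(n)$ such tasks. With probability tending to one, all are resolved. \qed

\subsection{Proof of Proposition~\ref{prop:no}}\label{proof:no}

We need an information inequality.

\begin{lemma}\label{lem:ent}
Let $x$ be a random element of a finite set, and let $B$ be a subset. Given $x$, let a signal occur with probability $\eta\,\indic{x\in B}$, where $0<\eta\le1$. An observer learns whether the signal occurs. If it does, the observer also learns a function of $x$ that takes at most $\nu q^{j-1}$ values on $B$. Let $I$ be the mutual information between $x$ and the observation. Then, for every real $\theta$,
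\[
I+(\theta-j\log q)\,\PP(\text{signal})\le\frac{\eta\nu}{q}\,e^{\theta+\eta-1}.
\]
\end{lemma}

\begin{proof}
Let $p=\PP(x\in B)$; the case $p=0$ is trivial. Let $H_2$ be the binary entropy function. The indicator of the signal carries information $H_2(\eta p)-pH_2(\eta)$. The bounds $z(1-z)\le-(1-z)\log(1-z)\le z$ on $[0,1]$ show that this is at most $\eta p(\log(1/p)+\eta)$. The rest of the observation carries at most $\eta p\log(\nu q^{j-1})$. Thus the left side is at most
\[
\eta p\Big(\theta+\eta-\log\frac{pq}{\nu}\Big).
\]
Now use $z(c-\log z)\le e^{c-1}$, with $z=pq/\nu$ and $c=\theta+\eta$.
\end{proof}

Fix a batch procedure with $n$ tasks and $m$ experts, and let $n_H=n/(1+\beta)$. Given the mixed types, the vector $x$ of expert states is uniform on $\prod_vX_{r(v)}$.

We follow the procedure with an observer, who sees everything that the procedure sees and is sometimes told more. The observer keeps a set $E$ of links whose values it knows. Initially $E$ is empty. The observer's posterior for $x$ is supported on one coset of $\ker E$. Its \emph{entropy deficit}
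\[
\Phi=\dim(\ker E)\log q-H(\text{posterior of }x)
\]
is therefore nonnegative, and initially zero. There are three kinds of attempt.

\emph{Openings.} The first attempt on an easy task fails with probability $\varepsilon/q$, given $x$ and the history, because its $\chi$ is fresh. It changes neither $E$ nor the posterior of $x$.

\emph{Comparisons.} Consider a later attempt, by $v$, on an easy task with label $(a,t,g)$ that was opened by $u$. The opening failed, so $\chi=x_u(a,t)-h_a(r(u))g$. Given $x$ and the history, the attempt fails with probability
\[
\varepsilon\,\indic{x_v(a,t)-x_u(a,t)=(h_a(r(v))-h_a(r(u)))g}.
\]
If the difference on the left is determined by $E$, the outcome says nothing new about $x$, and we leave $E$ unchanged. Otherwise call a failure a \emph{signal}. Upon a signal, add the link between $(u,a,t)$ and $(v,a,t)$, which lowers $\dim\ker E$ by one. The expected decrease of entropy is the mutual information. So Lemma~\ref{lem:ent}, with $\eta=\varepsilon$ and $\nu=j=\theta=1$, gives
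\begin{equation}\label{eq:drift1}
\EE[\Delta\Phi+\indic{\text{signal}}\mid\text{history}]\le\varepsilon e^\varepsilon/q .
\end{equation}

\emph{Attempts on hard tasks.} Let $v$ attempt a task with label $\gamma$. Consider the secrets of $v$ that are determined by $E$ and agree with $\gamma$. Call the attempt \emph{sure} if these alone imply that $v$ accepts $\gamma$. In that case $v$ is calibrated, the attempt succeeds with probability $1/L$, and nothing is learned about $x$.

Otherwise call the attempt a \emph{guess}, and call a success a signal. Upon a signal, tell the observer $x_v$, and link all $P$ ports of $v$ to ground. This lowers $\dim\ker E$ by the dimension $j$ of the projection of $\ker E$ to the coordinates of $v$.

Before the guess, the possible values of $x_v$ lie in an affine space of dimension $j$. A value that accepts $\gamma$ must agree with $\gamma$ on some undetermined secret, since otherwise the attempt would be sure. Each undetermined secret is nonconstant on that affine space, and there are at most $R/2$ secrets. So at most $(R/2)q^{j-1}$ possible values accept $\gamma$. Lemma~\ref{lem:ent}, with $\eta=1/L$, $\nu=R/2$ and $\theta=2P$, gives
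\begin{equation}\label{eq:drift2}
\EE[\Delta\Phi+2P\,\indic{\text{signal}}\mid\text{history}]\le\frac{R\,9^P}{2Lq}.
\end{equation}

Let $M_1$ and $M_2$ count the signals in comparisons and in guesses. An easy task survives its opening with probability $\varepsilon/q$, and each later attempt with probability at most $\varepsilon$. The expected number of comparisons is therefore at most $\beta n_H\varepsilon/(q(1-\varepsilon))$. There are at most $mL$ guesses. Sum \eqref{eq:drift1} and \eqref{eq:drift2} over the at most $mL$ attempts, and use $\Phi\ge0$ and \eqref{eq:par2}:
\begin{equation}\label{eq:budget}
\EE[M_1+2PM_2]\le\Big(1+\frac\delta2\Big)\frac P2\,\frac{e^\varepsilon}{1-\varepsilon}\,n_H+\frac{R\,9^P}{2q}\,m .
\end{equation}

Let $n_c$ be the number of experts calibrated at the end. Calibration is never lost, so there are at most $Ln_c$ sure attempts. The expected number of hard tasks resolved is thus at most $\EE[n_c+M_2]$. We have $|E|\le M_1+PM_2$. By Lemma~\ref{lem:links}(ii) and $\delta\le1$,
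\[
n_c+M_2\le\frac{2(M_1+PM_2)}{(1+\delta)P}+M_2\le\frac{2(M_1+2PM_2)}{(1+\delta)P}.
\]
Also $R\le P$, and
\[
\frac{1+\delta/2}{1+\delta}\cdot\frac{e^\varepsilon}{1-\varepsilon}\le\frac{1-\delta/4}{1-\delta/10}\le1-\frac\delta8 .
\]
By \eqref{eq:budget}, at most $(1-\delta/8)n_H+9^Pm/q$ hard tasks are resolved in expectation. Hence $U(n,m)\ge\delta n_H/8-9^Pm/q$. Since $\kappa\ge L\ge q/9^P$,
\[
m+\kappa U(n,m)\ge m+\frac q{9^P}\,U(n,m)\ge\frac{q\delta}{8\cdot9^P}\,n_H\ge\frac{2K^2}{1+\beta}\,n .
\]
This holds for all $n$ and $m$, so \eqref{eq:cap} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The system Calibration$(M,K)$ is computable from $M$ and $K$. Take $\lambda_0=(1+\beta)/(2K)$. Propositions~\ref{prop:yes} and~\ref{prop:no} give the theorem.

For the corollary, we show that the failure of any part would decide the halting problem.

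(a) Apply the theorem with $2K$ in place of $K$. The estimate would be at least $2\lambda_0$ if $M$ halts, and at most $\lambda_0/2$ otherwise.

(b) Suppose that the algorithm always prints some bound below $K\lambda^*$. Run it on the system of the theorem, in parallel with $M$. It prints a bound below $\lambda_0$ if and only if $M$ does not halt. One of the two computations therefore settles the question.

(c) Suppose that some policy has $\sup_t\EE N(t)\le B$ whenever $\lambda\le\lambda^*/K$. Take the system of the theorem and $\lambda=\lambda_0$, and compute $B$. In the notation of \eqref{eq:sim}, the ratio $(m_t+\kappa(B+\Delta_t))/n_t$ tends to $1/\lambda_0$. We can therefore find a $t$ for which it is below $2/\lambda_0$. Now compute $(m_t+\kappa U(n_t,m_t))/n_t$. If $M$ halts, this number is below $2/\lambda_0$, by \eqref{eq:sim}. Otherwise it is at least $K/\lambda_0\ge2/\lambda_0$, by \eqref{eq:cap}. \qed

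\subsection{Proof of Theorem~\ref{thm:two}}

Given $M$, use the parameters \eqref{eq:par1} and any prime $q>d$. A task has a visible uniform role $r$ and a hidden uniform state $x\in X_r$. Experts have tenure two and are of two kinds.
\begin{itemize}[noitemsep,topsep=2pt]
\item With probability $P/(P+1)$, an expert is a \emph{rater}, with a visible uniform label $(a,t)$ and a hidden uniform bias $\chi\in\FF_q$. It always fails, and it returns $x(a,t)+\chi$.
\item Otherwise it is a \emph{specialist}, with a visible uniform label $\gamma$. It succeeds exactly on the tasks that accept $\gamma$, and it returns a fixed symbol upon failure.
\end{itemize}
Here $P+1\le\kappa<\infty$. In a batch with $m$ experts, put $m'=m/(P+1)$. In expectation there are $m'$ specialists, and $m'$ raters of each label.

\emph{Suppose that $M$ halts.} Take $n=\lfloor2m'\rfloor$ tasks, and organize all but $o(n)$ of them into copies of the passing arrangement. One rater acquires a link of Lemma~\ref{lem:links}(i), as the difference of its two reports. This takes $m'+o(n)$ raters of each label. As in the proof of Proposition~\ref{prop:yes}, each task is then assigned a uniform label $\gamma$ that it accepts. By the law of large numbers, the specialists resolve all but $o(n)$ tasks. Hence $\lambda^*\ge2/(P+1)$.

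\emph{Suppose that $M$ does not halt.} Use the observer of Section~\ref{proof:no}, with the tasks as vertices. A rater's first report is uniform and independent of $x$ and the history. Its second report reveals a difference of two port values. If this difference is undetermined, add the link. The dimension drops by one and the expected entropy by at most $\log q$, so $\EE[\Delta\Phi\mid\text{history}]\le0$. The number $M_1$ of such links satisfies $\EE M_1\le Pm'$.

Classify the specialists' attempts as sure attempts or guesses, and treat successful guesses as before. Apply Lemma~\ref{lem:ent} with $\eta=\theta=1$ and $\nu=R/2$. The number $M_2$ of successful guesses satisfies $\EE M_2\le eRm'/q\le\delta m'/2$, where $e$ is the base of the logarithm.

Every resolved task is calibrated at the end. By Lemma~\ref{lem:links}(ii), the expected number of resolved tasks is at most
\[
\frac{2\,\EE[M_1+PM_2]}{(1+\delta)P}\le\frac{1+\delta/2}{1+\delta}\,2m'\le\mu m,
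\qquad\text{where }\ \mu=\Big(1-\frac\delta4\Big)\frac2{P+1}.
\]
Since $\kappa\ge1/\mu$, we get $m+\kappa U(n,m)\ge m+U(n,m)/\mu\ge n/\mu$. Thus $\lambda^*\le\mu$.

The gap $\delta/(2(P+1))$ between the two cases is computable from $M$. Computing $\lambda^*$ within a third of this gap would decide whether $M$ halts. \qed

\end{document}
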